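# THE EXACT DEPENDENCE ON THE MINIMAL ERROR IN MINIMAX BOUNDS FOR PATTERN RECOGNITION

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let a class of classifiers have Vapnik–Chervonenkis dimension $V$ and minimal error probability $L$. Devroye and Lugosi bounded the minimax excess error from below by a multiple of $\sqrt{LV/n}$, and this order is now known to be attainable. We replace these bounds by an asymptotic equality. For every class of large dimension, the minimax excess error is $(1+o(1))2L$ times that of the problem with $2nL$ observations and no restriction on $L$. We also find the limit for every fixed class when the minimal error is at most $L$, and show that the best asymptotic constant in the Devroye–Lugosi bound is $0.2403\ldots$

Learning  Minimax bounds  Vapnik–Chervonenkis dimension  Exact constants  Pattern recognition

## 1. INTRODUCTION

Let $(X,Y)$ take values in $\mathbb R^d\times\{0,1\}$ and have distribution $P$. A classifier $g:\mathbb R^d\to\{0,1\}$ has error $\operatorname{err}(g)=P\{g(X)\ne Y\}$. Fix a class $\mathcal G$ of classifiers with finite VC dimension $V\ge2$, and put $L_{\mathcal G}=\inf_{g\in\mathcal G}\operatorname{err}(g)$. A rule turns $n$ independent copies of $(X,Y)$ into a classifier, whose error is denoted by $L_n$. The rule may randomize, and its output need not belong to $\mathcal G$. For $0<L<1/2$, the minimax excess error is

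$$R_n(L)=\inf_{\text{rules}}\ \sup_{P:\,L_{\mathcal G}=L}\mathbf E\{L_n-L_{\mathcal G}\}.$$

We write $R_n^+(L)$ when the supremum is over $L_{\mathcal G}\le L$, and $r_n$ when it is over all $P$. All three quantities depend on $\mathcal G$.

Theorem 3 of Devroye and Lugosi [1] says that, for $n$ large enough,

$$R_n(L)\ge\sqrt{\frac{L(V-1)}{8n}}\,(1-2/n)^{2n}. \tag{1}$$

The coefficient of $\sqrt{L(V-1)/n}$ is about $0.0065$. Audibert [2] raised it to $1/\sqrt{32}=0.176\ldots$ Hanneke, Larsen and Zhivotovskiy [3] obtained an upper bound of the same order, except for very small $L$. They also showed that rules confined to $\mathcal G$ can lose a factor $\sqrt{\log(1/L)}$. Mathiasen, Qian and Zhivotovskiy [4] settled the order for all $L$. The leading coefficient in their leave-one-out bound is $120$.

Thus $R_n(L)$ is known up to a constant factor. For the unrestricted problem, Kontorovich and Pinelis [5] proved that, as $m/V\to\infty$,

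$$r_m\ge(c_\infty-o(1))\sqrt{V/m},\qquad c_\infty=\max_{z>0}z\Phi(-z)=0.16997\ldots, \tag{2}$$

where $\Phi$ is the standard normal distribution function. Equality holds for a *partition class*, which consists of all classifiers that are constant on each cell of a given partition into $V$ cells.

In this paper we determine the effect of $L$ without losing a constant factor, class by class. Theorem 1 gives

$$R_n(L)=(1+o(1))\,2L\,r_{\lceil 2nL\rceil}, \tag{3}$$

uniformly over all classes, as $V\to\infty$ and $nL/V\to\infty$ with $L$ bounded away from $1/2$. In particular, $L$ may tend to zero. So the worst case is, asymptotically, an arbitrary problem confined to a set of probability $2L$. For a fixed class and fixed $L$, theorem 2 gives

$$\lim_{n\to\infty}\sqrt n\,R_n^+(L)=\rho(\mathcal G)\sqrt{2L},$$

where $\rho(\mathcal G)$ does not depend on $L$. It also shows that the best asymptotic coefficient in (1) is $\sqrt2\,c_\infty=0.2403\ldots$, for every $V\ge2$ and every $L$.

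The closest earlier argument is that of [3], which isolates a union of disagreement sets, of probability at most $8L$, and learns afresh on it. That idea has a precursor in the abstaining classifiers of Bousquet and Zhivotovskiy [6]. For (3), the set must have probability at most $(2+o(1))L$, and the loss outside it must be of smaller order than $\sqrt{LV/n}$. Achieving both, with no logarithmic condition on $L$, is the main new step.

Our lists are built from all labelings of a sample, as in [7]. The lower bound combines the heavy point of [1] with Shtarkov's normalized maximum likelihood [8], and theorem 2 uses Le Cam's limit experiments [9]. The factor $\sqrt{2L}$ has an analogue in the regret bounds for finitely many experts [10].

### *The case of large $V$*

The letters $C$ and $c$ denote positive universal constants that may change from line to line. A hat denotes an empirical quantity, and inside events $g$ stands for $g(X)$. We make the customary measurability assumptions. Four known facts about samples of size $k$ are needed.

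**(A)** [4, theorem 1] There is a rule $\mathcal A$ such that, for every $P$ and $\delta$, with probability at least $1-\delta$,

$$L_k\le L_{\mathcal G}+C\sqrt{\frac{L_{\mathcal G}(V+\log(1/\delta))}{k}}+C\,\frac{V+\log(1/\delta)}k .$$

In [4] the infimum $L_{\mathcal G}$ is assumed to be attained. The general case follows by applying their bound to the empirical measure of a sample whose size tends to infinity.

**(B)** [2, 11] We have $\mathbf E\sup_{g\in\mathcal G}|\widehat{\operatorname{err}}(g)-\operatorname{err}(g)|\le C\sqrt{V/k}$, and hence $r_k\le C\sqrt{V/k}$. If $k\ge V$, then $r_k\ge c\sqrt{V/k}$.

**(C)** [12] If $k\ge V$, the class labels $k$ points in at most $(ek/V)^V$ ways. For fixed $g^*\in\mathcal G$, with probability at least $1-\delta$, every $g\in\mathcal G$ that agrees with $g^*$ on the sample has $P\{g\ne g^*\}\le C(V\log(ek/V)+\log(1/\delta))/k$.

**(D)** By Chernoff's bound, $\mathbf P\{|\hat P(E)^{1/2}-P(E)^{1/2}|\ge x\}\le2e^{-kx^2}$ for every event $E$ and $x>0$.

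**Theorem 1.** Let $\mathcal G$ have VC dimension $V\ge2$, let $0<L<1/2$, and assume $nL\ge V$. Put $m=\lceil2nL\rceil$ and $\omega=(V/(nL))^{1/16}$. Then

$$\left(1-C\,\frac{V^{-1/4}+\omega}{1-2L}\right)2L\,r_m\ \le\ R_n(L)\ \le\ R_n^+(L)\ \le\ (1+C\omega)\,2L\,r_m .$$

*Proof of the upper bound.* Set $\gamma=\omega$. By (A) and (B), we may assume that $\gamma$ is below a small universal constant. Put

$$k=\lceil\gamma n\rceil,\qquad D=V/\gamma=\gamma^{15}nL,\qquad s=\gamma^{14},\qquad t=\log(1/\gamma),$$

so that $D/k\le sL$. Reserve eight blocks of $k$ observations. "With high probability" will mean with probability at least $1-Ce^{-D}$. Fix $P$ with $L_{\mathcal G}\le L$, and $g^*\in\mathcal G$ with $\operatorname{err}(g^*)\le L_{\mathcal G}+\gamma^9L$.

*Step 1: a short list.* From four blocks we construct a list $\mathcal H$ of classifiers with $\log|\mathcal H|\le CDt$. With high probability, it contains some $g^\circ$ such that

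$$P\{g^\circ\ne Y=g^*\}\le CstL. \tag{4}$$

Let $E$ be a set of pairs $(x,y)$ determined by earlier blocks. From a new block, keep the first $\lceil kL/\gamma\rceil$ observations that fall in $E$, or all of them if there are fewer. Choose one member of $\mathcal G$ for each labeling of the kept points, and call the result a *net on $E$*. By (C), its logarithmic size is at most $CDt$. If $P(E)\le L/\gamma$, then with high probability the member $f$ that agrees with $g^*$ on the kept points satisfies

$$P(E\cap\{f\ne g^*\})\le CstL. \tag{5}$$

This is immediate if $P(E)\le4D/k$. Otherwise (D) shows that, with high probability, at least $kP(E)/4\ge D$ points are kept. Then (C), applied conditionally on $E$, gives (5).

Run $\mathcal A$ on the first block to obtain $h_0$. With high probability, $\operatorname{err}(h_0)\le CL$. Use the second block to form a net on $\{h_0\ne Y\}$.

Adjoin to $\mathbb R^d$ a dummy point at which all members of $\mathcal G$ vanish. For each $f$ in the net, transform the observations of the third block independently, as follows. With probability $s$, replace $(X,Y)$ by $(X,h_0(X))$. Otherwise, keep $(X,Y)$ if $h_0\ne Y=f$, and replace it by the dummy point with label $0$ if not. Run $\mathcal A$ on the transformed block to obtain $h_f$.

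For the $f$ in (5), the error of $g^*$ under the transformed distribution is at most

$$sP\{g^*\ne h_0\}+P\{h_0\ne Y,\ f\ne g^*\}\le CstL.$$

By (A), with high probability the same is true of $h_f$, with a larger $C$. Therefore

$$P\{h_f\ne h_0\}\le CtL\le L/\gamma,\qquad P\{h_0\ne Y=f,\ h_f=h_0\}\le CstL. \tag{6}$$

For each $f$, use the fourth block to form a net on $\{h_f\ne h_0\}$. For each $f'$ in this net, put in $\mathcal H$ the classifier equal to $f'$ on $\{h_f\ne h_0\}$ and to $h_0$ elsewhere. Let $g^\circ$ correspond to the $f$ and $f'$ supplied by (5). The event in (4) is contained in

$$\{h_f\ne h_0,\ f'\ne g^*\}\cup\{h_0\ne Y,\ f\ne g^*\}\cup\{h_0\ne Y=f,\ h_f=h_0\},$$

so (4) follows from (5) and (6).

*Step 2: isolating the noise.* From two more blocks we construct a set $A\subset\mathbb R^d$ and a classifier $h$ such that, with high probability,

$$P\{X\in A\}\le2L(1+C\gamma), \tag{7}$$

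$$P\{h\ne Y,\ X\notin A\}\le P\{g^*\ne Y,\ X\notin A\}+C\gamma^9L. \tag{8}$$

Let hats refer to the fifth block, and let $h_1$ minimize the empirical error over $\mathcal H$. By (4) and (D), with high probability $\widehat{\operatorname{err}}(h_1)\le(1+3\gamma)L$. For $g\in\mathcal H$ and the current set $A$, define

$$W(g)=P\{X\notin A,\ h_1\ne Y=g\},\qquad U(g)=P\{X\notin A,\ h_1=Y\ne g\}.$$

Outside $A$, the classifier $g$ improves on $h_1$ by $W(g)-U(g)$. Put $\theta=\gamma^7L$ and start with $A=\emptyset$. As long as some $g\in\mathcal H$ has

$$\hat W(g)>(1-\gamma)\hat U(g)+\theta,$$

add $\{g\ne h_1\}$ to $A$.

Each addition has empirical mass $\hat W+\hat U$, of which $\hat W>\theta$ consists of errors of $h_1$. Hence there are at most $2\gamma^{-7}$ additions, and

$$\hat P\{X\in A\}\le\left(1+\frac1{1-\gamma}\right)\widehat{\operatorname{err}}(h_1)\le2L(1+C\gamma).$$

The event $\{X\in A\}$ and the events defining $W$ and $U$ are each specified by at most $2\gamma^{-7}+2$ members of $\mathcal H$. Apply (D) and the union bound to all events of these forms. With high probability, the square roots of their true and empirical probabilities differ by at most $C\sqrt{\gamma^{-7}Dt/k}\le C\sqrt{\theta t}$. This proves (7). At termination it also gives, for all $g\in\mathcal H$,

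$$\sqrt{W(g)}\le(1-\gamma/2)\sqrt{U(g)}+C\sqrt{\theta t}.$$

Consequently, $W(g)\ge U(g)$ implies $W(g)+U(g)\le C\gamma^5tL$. Since $W(h_1)=U(h_1)=0$, a maximizer of $W-U$ over $\mathcal H$ lies in

$$\mathcal H'=\{g\in\mathcal H:\ \hat W(g)+\hat U(g)\le\gamma^{9/2}L\}.$$

Every member of $\mathcal H'$ has $W+U\le C\gamma^{9/2}L$. Let $h$ maximize over $\mathcal H'$ the estimate of $W-U$ from the sixth block. By (D), with high probability all these estimates are accurate to within

$$C\sqrt{\gamma^{9/2}L\cdot stL}+CstL\le C\gamma^9L.$$

Thus $h$ is as good as $g^\circ$ outside $A$, up to $C\gamma^9L$. Now (4) yields (8).

*Step 3: learning on $A$.* We first show that

$$(j+1)r_j\le(1+C\gamma)\,r_m\max(j+1,m)\qquad\text{for all }j\ge0. \tag{9}$$

For $j\ge m$, use $r_j\le r_m$. For $1\le j<m$, put $\lambda=(1-\gamma)j/m$. Mix an arbitrary distribution, given weight $\lambda$, with a fixed point labeled by a fair coin. This multiplies every excess error by $\lambda$. By Chebyshev's inequality, $j$ observations suffice to simulate $m$ observations from the mixture, except with probability at most $1/(\gamma^2j)$. Hence

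$$jr_j\le mr_m/(1-\gamma)+\gamma^{-2}.$$

Since $r_j\le1$ and $mr_m\ge c\sqrt{Vm}\ge c\gamma^{-8}$, inequality (9) follows, also for $j=0$.

Let $a=P\{X\in A\}$, and let $N$ of the $n'=n-8k$ unreserved observations fall in $A$. Apply to them a rule whose maximal expected excess error is at most $(1+\gamma)r_N$. Define $\tilde g$ to be its output on $A$, and $h$ elsewhere. Condition on the first six blocks, and assume (7) and (8). Then

$$\mathbf E\operatorname{err}(\tilde g)\le\operatorname{err}(g^*)+C\gamma^9L+(1+\gamma)\,a\,\mathbf Er_N .$$

If $N'$ is binomial $(n'+1,a)$, then $a\mathbf P\{N=j\}=(j+1)\mathbf P\{N'=j+1\}/(n'+1)$. Both the mean and the variance of $N'$ are at most $(1+C\gamma)m$, and $m\ge\gamma^{-16}$. So (9) gives

$$a\,\mathbf Er_N\le(1+C\gamma)\,r_m\,\frac{\mathbf E\max(N',m)}{n'+1}\le(1+C\gamma)\,2L\,r_m .$$

*Step 4: the exceptional event.* Run $\mathcal A$ on the seventh block to obtain $h_2$. Then $\mathbf E\operatorname{err}(h_2)\le c_1L$ for a universal $c_1\ge1$. Output $\tilde g$ if its empirical error on the eighth block is at most $4c_1L$, and $h_2$ otherwise.

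Condition on $\tilde g$, and put $u=\operatorname{err}(\tilde g)$. If $u\ge c_1L$, replacement cannot increase the expected error. If $u<c_1L$, replacement has probability at most $2e^{-kL}$, by (D). In both cases the expected error is at most $u+CLe^{-D}$. It is also at most $CL$, because for $u\ge16c_1L$ we keep $\tilde g$ with probability at most $2e^{-ku/4}\le8/(ku)$.

The failure of (7) or (8) therefore costs at most $CLe^{-D}$, and

$$\mathbf E\{L_n-L_{\mathcal G}\}\le(1+C\gamma)\,2L\,r_m+C\gamma^9L+CLe^{-1/\gamma}.$$

Finally, $\gamma^8L=\sqrt{LV/n}\le CLr_m$ by (B). The upper bound follows.

*Proof of the lower bound.* Now put $\gamma=V^{-1/4}$ and $\varphi(j)=jr_j$. Note that $R_n(L)\ge0$, as a distribution with constant $X$ shows. So we may assume that $\gamma$ and $\omega$ are small. Fix a rule $\mathcal B$ for $n$ observations, with maximal expected excess error $R$ over $\{L_{\mathcal G}=L\}$.

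By (B), there is a universal $c_2\in(0,1)$ such that $\varphi(j)\le\varphi(m)/2$ for $j\le c_2m$. We claim that for each $j\in(c_2m,m]$ there is an integer $0\le j^-\le2Lj$ with

$$\varphi(j)\le\max\{(1+C\gamma)nR,\ \varphi(j^-)\}+C(\gamma+\omega)\sqrt{Vm}. \tag{10}$$

To prove this, we build a rule for $j$ observations from an arbitrary $P$. Write $\ell$ for the value of $L_{\mathcal G}$ under $P$. Split the data into three blocks of size $k=\lceil\gamma j\rceil$ and a main block of size $j'=j-3k$. We form a list of at most $2V^3+4$ classifiers, and select the one with least empirical error on the third block. By Hoeffding's inequality, selection costs at most

$$C\sqrt{(\log V)/k}\le C\gamma\sqrt{V/j}$$

in expectation. It therefore suffices to bound the expected excess error of the best member of the list. Let $\ell_0=0$ if $L\le1/4$, and $\ell_0=L$ otherwise. The list contains the candidates for all three cases below, so the rule need not know $\ell$.

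*Case $\ell\ge1/2$.* Include the two constant classifiers. One of them has nonpositive excess error.

*Case $\ell<\ell_0$.* This case is absent if $L\le1/4$, and then we take $j^-=0$. Otherwise, include the output of the rule from the upper bound, run on the main block. That bound applies because $V/(j'L)\le C\omega^{16}\le1$. With $j^-=\lceil2Lj'\rceil\le2Lj$, the expected excess error is at most $(1+C\gamma+C\omega)\varphi(j^-)/j$.

*Case $\ell_0\le\ell<1/2$.* Put $\alpha=(1-\gamma)j'/n\le2L(1-\gamma)$ and $\beta(u)=L-\alpha u$. For $\ell_0\le u\le1/2$,

$$\gamma L\le\beta(u)\le1-\alpha-\beta(u). \tag{11}$$

Indeed, $\alpha+2\beta(u)=2L+\alpha(1-2u)$ is at most $4L$, and is at most $1$ when $u\ge L$.

Fix a point $x_0$. For some $y\in\{0,1\}$, the members of $\mathcal G$ with $g(x_0)=y$ have infimal error $\ell$. Define

$$Q=\alpha P+\beta(\ell)\,\delta_{(x_0,1-y)}+(1-\alpha-\beta(\ell))\,\delta_{(x_0,y)}.$$

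By (11), every classifier has $\operatorname{err}_Q(g)\ge\alpha\operatorname{err}_P(g)+\beta(\ell)$, with equality when $g(x_0)=y$. Thus the minimal error under $Q$ is exactly $L$. When $\mathcal B$ is run on a sample from $Q$, its expected excess error under $P$ is at most $R/\alpha$.

It remains to simulate this sample without knowing $\ell$ or $y$. A *pattern* specifies which of the three components of $Q$ supplies each of the $n$ observations. Let $p_u$ be the law of the pattern when $\beta(u)$ replaces $\beta(\ell)$. By (11), its Fisher information about $u$ is at most $2n\alpha^2/(\gamma L)\le4j/\gamma$.

Let $\hat\ell$ be the least empirical error in $\mathcal G$ on the first block, and set

$$I=\{u\in[\ell_0,1/2]:\ |u-\hat\ell|\le\gamma^{-2}\sqrt{V/k}\}.$$

By (B) and Markov's inequality, $\mathbf P\{\ell\notin I\}\le C\gamma^2$. Suppose $I$ is nonempty. Integrating $|\partial p_u/\partial u|$ over $I$ and using the Cauchy–Schwarz inequality, we get

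$$\Lambda:=\sum_{\text{patterns }\sigma}\ \sup_{u\in I}p_u(\sigma)\le1+|I|\sqrt{4j/\gamma}\le1+4V^{5/4}\le V^2 .$$

Draw $V^3$ independent patterns from $\bar p=\Lambda^{-1}\sup_{u\in I}p_u$. For each pattern and each $y$, fill the $P$-positions in order from the main block, run $\mathcal B$, and include its output in the list. Use an arbitrary classifier if the main block is too short. Whether or not $I$ is empty, also include an empirical error minimizer over $\mathcal G$ from the second block.

For the analysis only, when $\ell\in I$, accept each pattern $\sigma$ with probability $p_\ell(\sigma)/(\Lambda\bar p(\sigma))$. Let $S$ be the event that $\ell\in I$ and some pattern is accepted. Then $\mathbf P(S^c)\le C\gamma^2+e^{-V}$.

Given $S$, the first accepted pattern has law exactly $p_\ell$ and is independent of the main block. It has more than $j'$ $P$-positions with probability at most $1/(\gamma^2j')$. On $S^c$ we use the empirical minimizer, which is independent of $S$. The best member of the list therefore has expected excess error at most

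$$\frac R\alpha+\frac1{\gamma^2j'}+C\gamma^2\sqrt{\frac Vk}\ \le\ (1+C\gamma)\frac{nR}j+C\gamma\sqrt{\frac Vj}.$$

Together with (B), the three cases prove (10).

Iterate (10), starting at $j=m$. After at most $C/(1-2L)$ steps the index is at most $c_2m$. Hence

$$\varphi(m)\le\max\{(1+C\gamma)nR,\ \varphi(m)/2\}+C\,\frac{\gamma+\omega}{1-2L}\,\varphi(m).$$

If the last coefficient is at least $1/2$, the asserted bound is trivial after enlarging $C$. Otherwise the maximum must equal its first term, and the bound follows from $\varphi(m)\ge2nLr_m$. ∎

By (2) and theorem 1, in the regime of (3) every class satisfies $R_n(L)\ge(c_\infty-o(1))\sqrt{2LV/n}$, with equality for partition classes.

### *The case of fixed $V$*

When $V$ is fixed, the label revealed at the heavy point $x_0$ is no longer negligible, and it enters the limit. For a nonempty $F\subset\{0,1\}^q$ and $w\in(0,\infty)^q$, define the minimax regret

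$$v(F,w)=\inf_{\psi:\mathbb R^q\to[0,1]^q}\ \sup_{b\in\mathbb R^q}\Big(\max_{f\in F}\langle b,f\rangle-\mathbf E\langle b,\psi(Z)\rangle\Big),$$

where $Z$ is normal with mean $b$ and covariance $\operatorname{diag}(w)$. Rescaling gives $v(F,\lambda w)=\sqrt\lambda\,v(F,w)$. Let $\rho(\mathcal G)$ be the supremum of $v(F,w)$ over all $q$, all $w$ with sum one, and all nonempty sets

$$F=\{(g(x_1),\dots,g(x_q)):\ g\in\mathcal G,\ g(x_0)=y\}, \tag{12}$$

where $x_0,\dots,x_q$ are distinct and $y\in\{0,1\}$.

We need one more fact [11]. For a class of events of VC dimension at most $V$, each of probability at most $\varepsilon$, and for all $k\ge k_0(V,\varepsilon)$,

$$\mathbf E\sup_E|\hat P(E)-P(E)|\le C\sqrt{V\varepsilon\log(e/\varepsilon)/k}. \tag{13}$$

**Theorem 2.** Let $\mathcal G$ have VC dimension $V\ge2$, and fix $0<L<1/2$. Then

$$\lim_{n\to\infty}\sqrt n\,R_n^+(L)=\rho(\mathcal G)\sqrt{2L}, \tag{14}$$

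$$\liminf_{n\to\infty}\sqrt n\,R_n(L)\ge c_\infty\sqrt{2L(V-1)}. \tag{15}$$

For a partition class, $\sqrt n\,R_n(L)$ converges to the right side of (15).

*Proof.* We start with the lower bounds. Fix $F$ as in (12), and $w$ with sum one. The maps $\psi$ form a convex, weak-star compact set, on which the regret at each $b$ is affine and continuous. By the minimax theorem, $v(F,w)$ is the supremum, over finitely supported priors $\pi$, of the Bayes regret

$$\sum_b\pi(b)\max_{f\in F}\langle b,f\rangle-\sum_{i=1}^q\mathbf E_0\Big(\sum_b\pi(b)\,b_i\,M_b\Big)_+ . \tag{16}$$

Here $M_b$ is the likelihood ratio of $b$ to $0$.

Let $\alpha_n\to\alpha\in(0,2L]$. Let $P_b$ put masses $(\alpha_nw_i\pm b_i\sqrt{\alpha_n/n})/2$ at $(x_i,1)$ and $(x_i,0)$ respectively, and the remaining mass at $(x_0,y)$. The excess error of any $g$ is at least

$$\sqrt{\alpha_n/n}\,\Big(\max_{f\in F}\langle b,f\rangle-\sum_ib_ig(x_i)\Big).$$

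Under $P_0^n$, the likelihood ratios of $P_b^n$ to $P_0^n$ converge jointly in law to the $M_b$, by the central limit theorem. Their second moments are at most $\exp(\sum_i b_i^2/w_i)$, so the expectations in (16) converge too. The lower limit of $\sqrt n$ times the Bayes excess error is thus at least $\sqrt\alpha$ times (16).

If $\alpha<2L$, then $L_{\mathcal G}\le L$ under every $P_b$ for large $n$. Letting $\alpha\uparrow2L$ gives the lower bound in (14). By (A), this also shows that $\rho(\mathcal G)$ is finite.

For (15), take a shattered set, $q=V-1$, $w_i=1/q$, and independent symmetric $b_i=\pm z/\sqrt q$, where $z$ is the maximizer in (2). Then (16) equals $c_\infty\sqrt q$. Every $P_b$ has minimal error $(\alpha_n-z\sqrt{q\alpha_n/n})/2$, and we choose $\alpha_n\to2L$ to make this exactly $L$.

We turn to the upper bound in (14). Fix $0<\gamma<(1-2L)/8$ and put $k=\lceil\gamma n\rceil$. All estimates below are for large $n$, uniformly over $P$ with $L_{\mathcal G}\le L$. Choose $g^*\in\mathcal G$ with error at most $L_{\mathcal G}+1/n$.

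*A subclass of bounded size.* The labelings of the first $N$ observations split $\mathcal G$ into at most $2^N$ parts. By (C), we can choose $N=N(V,\varepsilon)$ so that, with probability at least $1-\varepsilon$, every $g$ in the part containing $g^*$ has $P\{g\ne g^*\}\le\varepsilon$. Let $\mathcal H$ contain an empirical error minimizer from each part, computed on $k$ new observations. Apply (13) to the events $\{g\ne Y=g^*\}$ and $\{g=Y\ne g^*\}$, and use (B) on the exceptional event. For a sufficiently small fixed $\varepsilon$, this gives

$$\mathbf E\min_{h\in\mathcal H}\operatorname{err}(h)\le L_{\mathcal G}+\gamma/\sqrt n. \tag{17}$$

The list contains an empirical minimizer over all of $\mathcal G$. By the Vapnik–Chervonenkis inequality, its least error is at most $L+\gamma$, except with probability $o(1/n)$.

*Clear and unclear cells.* The members of $\mathcal H$ generate a partition into at most $q_0=2^{2^N}$ cells. Let $\mu_i$ be the probability of cell $i$, and let $\beta_i=\mathbf E\{(2Y-1)I_{[X\in\text{cell }i]}\}$. Another $k$ observations estimate all these numbers to within $n^{-1/4}$, except with probability $o(1/n)$. Both exceptional events have negligible cost. We condition on the data used so far and assume that neither occurs.

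Put $\tau=\gamma/q_0$, and call cell $i$ *clear* if $|\hat\beta_i|>\tau$. Give each clear cell the label $I_{[\hat\beta_i>0]}$, which is the better of its two labels. Every member of $\mathcal H$ has error at least $\sum_i(\mu_i-|\beta_i|)/2$. Hence the unclear cells have total probability at most $2L+4\gamma<1$, and a clear cell exists.

If all cells are clear, our classifier is at least as good as every member of $\mathcal H$. Otherwise, choose $x_0$ in a clear cell, and let $y$ be the label of that cell. Choose one point in each of the $q$ unclear cells, and define $F$ by (12).

*Labeling the unclear cells.* From the remaining $n'=n-N-2k$ observations, form for each unclear cell

$$T_i=(n')^{-1/2}\sum_j(2Y_j-1)I_{[X_j\in\text{cell }i]}.$$

Obtain $Z$ by adding to $T$ independent centered normal noise with covariance $\tau\,\mathrm{Id}+\hat\beta\hat\beta^{\mathsf T}$, where $\hat\beta$ is restricted to the unclear cells. Then $Z$ has mean $b=\sqrt{n'}\beta$ and covariance $\operatorname{diag}(w)+o(1)$, where $w_i=\hat\mu_i+\tau$ and $\sum_iw_i\le2L+6\gamma$.

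The law of $Z$ is within $o(1)$ of the normal law $(b,\operatorname{diag}(w))$ in total variation, uniformly. To see this, pass to a subsequence along which $q$ is fixed and the cell parameters converge. The central limit theorem applies to $T-b$, and convolution with the normal law $(0,\tau\,\mathrm{Id})$ turns weak convergence into convergence in total variation.

Take $\psi$ within $\gamma$ of optimal for $v(F,w)$, or any $\psi$ if $F$ is empty. Put $B=q_0/\gamma$, and reset $\psi_i$ to $I_{[Z_i>0]}$ whenever $|Z_i|>B$. Give cell $i$ the label $1$ with probability $\psi_i(Z)$.

Apart from a term independent of the rule, the regret is the sum of the terms $|b_i|\,\mathbf P\{\text{cell }i\text{ gets its worse label}\}$. Under both the actual and the normal law, $\operatorname{Var}Z_i\le4$. We obtain three estimates, the first two by Chebyshev's inequality.

- Resetting $\psi_i$ increases the $i$th term by at most $4|b_i|/(|b_i|+B)^2\le1/B$.
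- If $|b_i|\ge2B$, the $i$th term is then at most $16/|b_i|\le8/B$ under either law.
- If $|b_i|<2B$, the $i$th term is at most $2B$, and differs by $o(1)$ between the two laws.

So for nonempty $F$, the actual regret is at most

$$\rho(\mathcal G)\sqrt{2L+6\gamma}+10\gamma+o(1). \tag{18}$$

Let $h$ be the best member of $\mathcal H$. If $h(x_0)=y$, its labels on the unclear cells belong to $F$. Our expected error then exceeds $\operatorname{err}(h)$ by at most (18) divided by $\sqrt{n'}$. If $h(x_0)\ne y$, then $h$ loses at least $\tau/2$ to the best classifier that is constant on cells, while our rule loses $O(n^{-1/2})$ in expectation. In that case our rule is better than $h$. Add (17), let $n\to\infty$, and then let $\gamma\to0$. This proves (14).

Finally, consider the Gaussian problem for a partition class. Use the label $y$ on the cell of $x_0$. On each other cell, decide by the sign of the sum of its $Z_i$. A cell of total weight $\bar w$ contributes at most $c_\infty\sqrt{\bar w}$ to the regret. By the Cauchy–Schwarz inequality, $\rho(\mathcal G)\le c_\infty\sqrt{V-1}$. The last assertion now follows from (14) and (15). ∎

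Together, the two theorems show that for every class, all limit points of $\sqrt n\,R_n(L)/(\rho(\mathcal G)\sqrt{2L})$ lie between $1-CV^{-1/4}/(1-2L)$ and $1$. The exponents in theorem 1 have not been optimized, and the rule attaining its upper bound uses the value of $L$. Evaluating $r_m$ or $\rho(\mathcal G)$ for a particular class remains a separate problem, but one in which $L$ no longer appears.
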